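# A Short Proof of the Lasso Rates in Factor Models with Sparse VAR Idiosyncratic Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krampe and Margaritella (2021) bound the error of the lasso when a sparse vector autoregression (VAR) is fitted to principal component residuals. Their proof rests on a second-order expansion of the estimated factors and loadings. We give a short proof which needs no such expansion. The residuals are compared with the idiosyncratic component *projected off the true loadings*, and for this comparison a first-order bound suffices. The resulting rates are sharper than the original ones, and the growth of the sparsity is not restricted. The original statement omits two conditions which its proof uses: the loadings are bounded, and the bound on cross-sectional dependence covers the lagged autocovariances. We show by example that the statement is false without either of them.

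## 1. Introduction

A common way to model a large panel of time series is to remove a few factors by principal component analysis (PCA) and to fit a sparse VAR to what is left. With $N$ series and $T$ observations, the PCA residuals differ from the idiosyncratic component by about $N^{-1/2}+T^{-1/2}$, see Bai (2003). If this error is carried directly into the second step, a term $N^{-1/2}$ appears in the rate, as it does in the dynamic factor setting of Barigozzi et al. (2024). Related two-step procedures are studied by Fan et al. (2023) and, for heavy tails, by Dijk and Cho (2025).

The main result of Krampe and Margaritella (2021, Theorem 2), henceforth KM, replaces $N^{-1/2}$ by $k_\xi/N$, where $k_\xi$ measures cross-sectional dependence. Following Bai and Ng (2020), KM expand the estimated factors and loadings around rotated versions of the true ones. They bound the remainders in a lemma with eleven parts, deduce second-order bounds for cross moments of the first-step error, and conclude with the lasso analysis of Negahban et al. (2012) and Basu and Michailidis (2015). We know of no other proof. All references to KM are to the arXiv version.

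In this paper we avoid the expansion by two observations. Let $P$ be the projection onto the true loading space and $\xi_t$ the idiosyncratic component. First, the whole error of order $N^{-1/2}$ comes from the difference between $\xi_t$ and $(I-P)\xi_t$. Since $P$ is not random, its effect on the normal equations is an expectation which can be computed in one line. Second, the remaining PCA error can be treated as an approximation error of the regression, so only its Euclidean norm matters. A deterministic perturbation argument bounds this norm without a rotation matrix. Apart from textbook inequalities, the only result we quote is the Nagaev inequality of Wu and Wu (2016), which KM use as well.

The individual tools are known. The perturbation argument is of the type of Davis and Kahan (1970). Replacing factors by weighted cross-sectional averages is a familiar device, see Fan and Liao (2022). Our lower bound for the Gram matrix combines a conditional small-ball estimate, as in Simchowitz et al. (2018), with Maurey's sampling argument, in the manner of the transfer principle of Oliveira (2013). The lasso step starts from the usual basic inequality with an approximation error, see Bickel et al. (2009).

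Section 2 lists the assumptions. Section 3 states the results, derives the bounds of KM from them, and gives the two counterexamples. Section 4 concludes. The theorems are proved in the appendix and the four lemmas in the supplementary material after it.

We use the following notation. For a vector, $\|\cdot\|_s$ is the $\ell_s$-norm, and $e_i$ is the $i$th unit vector. For a matrix, $\|A\|_2$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{\max}$ are the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. We put $\|A\|_{\rm col}=\max_i\|Ae_i\|_2$, so that $\|A\theta\|_2\le\|A\|_{\rm col}\|\theta\|_1$. The symbol $\lesssim$ hides constants which depend only on the fixed quantities in the assumptions. Limits are taken as $N,T\to\infty$.

## 2. The Model

We observe $x_1,\dots,x_T\in\mathbb R^N$, where
$$
x_t=\Lambda f_t+\xi_t,\qquad \xi_t=\sum_{l=1}^pA^{(l)}\xi_{t-l}+v_t .
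$$
The number $r$ of factors is fixed and known, and $\Lambda\in\mathbb R^{N\times r}$ has rows $\Lambda_i^\top$. The target $\beta^{(j)}\in\mathbb R^{Np}$ is the $j$th row of $(A^{(1)},\dots,A^{(p)})$. The process $\xi_t$ is stationary, with $\Gamma(h)=\mathbb E\,\xi_{t+h}\xi_t^\top$. Let $z_t=(\xi_{t-1}^\top,\dots,\xi_{t-p}^\top)^\top$. With the companion matrix $\mathfrak A$ and $J=(I_N,0,\dots,0)^\top$, the VAR reads $z_{t+1}=\mathfrak Az_t+Jv_t$.

Below, $M<\infty$, $\alpha>0$, $\rho\in(0,1)$, $q\in[0,1)$ and $\zeta>8$ are fixed, whereas $k\ge1$ and $k_\xi$ may grow.

**Assumption 1** (*Sparsity and stability*).
(i) $\sum_i|\beta^{(j)}_i|^q\le k$ for every $j$, with $0^0=0$.
(ii) $\|\mathfrak A^l\|_2\le M\rho^l$ for $l\ge0$, $\operatorname{Var}(z_t)\succeq\alpha I$, and $\|\Gamma(0)\|_\infty\le Mk_\xi$.

**Assumption 2** (*Factor dynamics and moments*).
We have $f_t=\sum_{l\ge0}D^{(l)}u_{t-l}$ with $\|D^{(l)}\|_2\le M\rho^l$. The vectors $\omega_t=(u_t^\top,v_t^\top)^\top\in\mathbb R^{r+N}$ are i.i.d., with $\mathbb Ev_t=0$ and $\operatorname{Cov}(u_t,v_t)=0$. Moreover, $\mathbb E|u_{i,t}|^\zeta\le M$ for all $i$, and $\mathbb E|\theta^\top v_t|^\zeta\le M$ whenever $\|\theta\|_2\le1$.

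**Assumption 3** (*Factors and loadings*).
$\mathbb Ef_tf_t^\top=\Sigma_F$ and $\Lambda^\top\Lambda/N\to\Sigma_\Lambda$ for fixed positive definite matrices $\Sigma_F,\Sigma_\Lambda$. Moreover, $\|\Lambda\|_{\max}\le M$.

These are the assumptions of KM with two differences. We do not need their condition of distinct eigenvalues. We list the bound $\|\Lambda\|_{\max}\le M$, which they invoke in the proof of their Lemma A.1 and which cannot be dropped, see Remark 1.

We record some consequences. The last block of $\mathfrak A^{p-1}\theta$ is the first block of $\theta$, so $1\le M\rho^{p-1}$. Thus the stability condition, here as in KM, forces $p$ to be bounded. From $z_t=\sum_{l\ge0}\mathfrak A^lJv_{t-1-l}$ we get $\|\operatorname{Var}(z_t)\|_2\lesssim1$ and $\mathbb Ef_t\xi_s^\top=0$. Next, set
$$
b=k^{1/(2-q)},\qquad \gamma=\frac{1-q}{2-q}.
$$
Since $|\psi_i|=(|\psi_i|^q)^{1-\gamma}(\psi_i^2)^\gamma$, Hölder's inequality gives
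$$
\|\psi\|_1\le b\,\|\psi\|_2^{2\gamma}\qquad\text{whenever }\sum_i|\psi_i|^q\le k. \tag{1}
$$
As $\|\beta^{(j)}\|_2\le\|\mathfrak A\|_2\le M$, it follows that $\|\beta^{(j)}\|_1\lesssim b$.

Finally, we measure cross-sectional dependence at all lags which enter the regression, by
$$
\kappa=\max_{|h|\le p}\|\Gamma(h)\|_\infty .
$$
One always has $\alpha\le\kappa\lesssim\sqrt N$.

## 3. Estimation

Let $X$ be the $T\times N$ matrix with rows $x_t^\top$, and let $n=T-p$. The estimator is computed in two steps.

1. Let $Q$ be the orthogonal projection onto the span of $r$ leading left singular vectors of $X$. The residuals $\hat\xi_t^\top$ are the rows of $(I-Q)X$.
2. With $\hat z_t=(\hat\xi_{t-1}^\top,\dots,\hat\xi_{t-p}^\top)^\top$, take
$$
\hat\beta^{(j)}\in\operatorname*{arg\,min}_{\theta\in\mathbb R^{Np}}\ \frac1n\sum_{t=p+1}^T(\hat\xi_{j,t}-\theta^\top\hat z_t)^2+\lambda\|\theta\|_1 . \tag{2}
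$$

The penalty has unit weights, which is the case treated in the proof of KM. Define
$$
P=\Lambda(\Lambda^\top\Lambda)^{-1}\Lambda^\top,\qquad \tilde\xi_t=(I-P)\xi_t,\qquad
\delta_0=\sqrt{\frac{\log N}{T}}+\frac{(NpT)^{2/\zeta}}{T}.
$$
The vector $\tilde\xi_t=(I-P)x_t$ is the residual one would compute if the loadings were known. Our first result shows that PCA recovers it without an error of order $N^{-1/2}$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta_0\le1$. Then*
$$
\max_{i\le N}\Big(\frac1T\sum_{t=1}^T(\hat\xi_{i,t}-\tilde\xi_{i,t})^2\Big)^{1/2}=O_P\Big(\delta_0+\frac{\|\Gamma(0)\|_\infty}{N}\Big).
$$

No finer information on the first-step error is needed for the main result.

**Theorem 2.** *Let Assumptions 1–3 hold and put*
$$
\delta=\delta_0+k^{1/(2-q)}\,\frac{\kappa}{N}.
$$
*For each $j$ there is a random variable $K=O_P(1)$ such that, with probability tending to one, for all $\lambda\ge K\delta$ and all minimizers in (2),*
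$$
\|\hat\beta^{(j)}-\beta^{(j)}\|_1\le Kk\lambda^{1-q},\qquad \|\hat\beta^{(j)}-\beta^{(j)}\|_2\le K\sqrt k\,\lambda^{1-q/2}.
$$
*In particular, for $\lambda=K\delta$,*
$$
\|\hat\beta^{(j)}-\beta^{(j)}\|_1=O_P(k\delta^{1-q}),\qquad \|\hat\beta^{(j)}-\beta^{(j)}\|_2=O_P(\sqrt k\,\delta^{1-q/2}). \tag{3}
$$

The penalty in (3) is random, as it is in the proof of KM. The deterministic choice $\lambda=C\delta$ is covered with limiting probability arbitrarily close to one if $C$ is large.

Let us compare (3) with Theorem 2 of KM. The bounds stated there for the $\ell_1$- and $\ell_2$-errors are
$$
O_P\big(kd_1^{1-q}\big)\qquad\text{and}\qquad O_P\big(\sqrt k\,d_2^{1-q/2}+k^{3/2}d_3^{(3-q)/2}\big), \tag{4}
$$
where
$$
d_1=\delta_0+k\Big(\frac{k_\xi}N+\sqrt{\frac{\log(Np)}{NT}}+p^{2/\zeta}g\Big),\qquad
g=(NT)^{2/\zeta}\Big(\frac1{\sqrt NT}+\frac1{T^{3/2}}+\frac{(NT)^{2/\zeta}}{T^2}\Big),
$$
$d_2=d_1+k\log(Np)/T$, and $d_3$ is $d_2$ with $g$ in place of $p^{2/\zeta}g$.

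KM derive their first-step bounds at lag zero and apply the same argument to lagged moments. This requires $k_\xi$ to control the lagged autocovariances too, that is,
$$
\kappa\lesssim k_\xi . \tag{5}
$$
Condition (5) follows, for instance, from the bound on the spectral density in their Assumption 4(ii), by taking Fourier coefficients. Under (5) we have $\delta\lesssim\min(d_1,d_2,d_3)$, because $k^{1/(2-q)}\le k$. Hence **(3) implies both bounds in (4)**, for all $q$ and all growth rates of $N$, $T$ and $k$.

The bounds (3) are also sharper. The terms involving $g$ or $\log(Np)$ disappear, and so does the second summand of the $\ell_2$-bound. Under exact sparsity, the cost of the first step falls from $kk_\xi/N$ to $\sqrt k\,k_\xi/N$.

If $k_\xi$ controls only $\Gamma(0)$, as in the printed statement of KM, then Theorem 2 still holds, but (4) can fail for every choice of the penalty.

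**Example 1.** Let $r=p=1$ and $T=N^2$, let $(f_t,v_t^\top)^\top$ be i.i.d. standard normal, and set
$$
\Lambda=(0,1,\dots,1)^\top,\qquad A^{(1)}=A=N^{-1/2}\Lambda e_1^\top .
$$
Then $\|A\|_2\le1$, $A^2=0$ and $\Gamma(0)=I+\Lambda\Lambda^\top/N$. Assumptions 1–3 hold with $q=0$ and $k=k_\xi=1$, so both bounds in (4) are $O_P(\sqrt{\log N}/N)$. However, the dynamics of $\xi_t=v_t+Av_{t-1}$ lie in the direction of $\Lambda$, and PCA removes them together with the factor. We show in the appendix that, with probability tending to one, for all $\lambda\ge0$ and all minimizers,
$$
\|\hat\beta^{(2)}-\beta^{(2)}\|_1\ge\|\hat\beta^{(2)}-\beta^{(2)}\|_2\ge\frac1{2\sqrt N}. \tag{6}
$$
Here $\Gamma(-1)=A^\top$, so $\kappa$ is of order $\sqrt N$ and the rates (3) are attained.

**Remark 1** (*Bounded loadings*). Keep $r=p=1$ and the Gaussian inputs, but take $N=T^2$, $\Lambda=\sqrt Ne_1$ and $A^{(1)}=ae_1e_1^\top$ with $a\in\{0,1/2\}$. All assumptions except $\|\Lambda\|_{\max}\le M$ hold, as does (5), and the bounds (4) tend to zero. Only the first series carries information on $a$. For both values of $a$, the law of $(x_{1,t}/\sqrt N)_{t\le T}=(f_t+\xi_{1,t}/\sqrt N)_{t\le T}$ is within total variation distance $O(\sqrt{T/N})$ of the standard normal law, as one sees by conditioning on $\xi$. Hence no estimator of $a$ is consistent.

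## 4. Conclusion

PCA residuals estimate $(I-P)\xi_t$ more accurately than they estimate $\xi_t$. With this process as the reference, the lasso rates follow from a first-order perturbation bound and one explicit covariance. The same covariance shows that the cost of the first step is governed by the autocovariances up to lag $p$, and Example 1 shows that lag zero alone is not enough.

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Barigozzi, M., Cho, H. and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. *Journal of Business & Economic Statistics* 42. arXiv:2201.06110.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics* 43, 1535–1567.

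Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Dijk, D. and Cho, H. (2025). Tail-robust estimation of factor-adjusted vector autoregressive models for high-dimensional time series. arXiv:2509.22235.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association* 117, 909–924.

Fan, J., Masini, R. and Medeiros, M. C. (2023). Bridging factor and sparse models. *Annals of Statistics* 51, 1692–1717.

Krampe, J. and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* 27, 538–557.

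Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Proceedings of the 31st Conference on Learning Theory*.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics* 10, 352–379.

## Appendix A. Proofs and additional Lemmas

Replace $\Lambda$ by $\Lambda(\Lambda^\top\Lambda/N)^{-1/2}$ and $f_t$ by $(\Lambda^\top\Lambda/N)^{1/2}f_t$. This leaves $x_t$ and $P$ unchanged. For large $N$ it changes the bounds in the assumptions, including the lower bound on $\mathbb Ef_tf_t^\top$, only by constants. We may therefore assume $\Lambda^\top\Lambda=NI_r$. Then $P=\Lambda\Lambda^\top/N$, and
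$$
\|P\|_{\max}\lesssim1/N,\qquad\|I-P\|_\infty\lesssim1. \tag{A.1}
$$

Call a scalar process *regular* if it is a linear form in $(f_t,\xi_t,\dots,\xi_{t-p})$ whose coefficient vector is deterministic and has Euclidean norm $\lesssim1$. Regular processes have bounded second moments.

**Lemma A.1.** *For regular processes $a_t,a_t'$, let $S$ be the average of $a_ta_t'-\mathbb Ea_ta_t'$ over $1\le t\le T$ or over $p<t\le T$. Then $\mathbb ES^2\lesssim1/T$. The maximum of $|S|$ over any $O(N)$ such pairs is $O_P(\delta_0)$.*

**Lemma A.2.** *Let $Y=G\Lambda^\top+E$, where $G\in\mathbb R^{T\times r}$, $\Lambda^\top\Lambda=NI_r$ and $E\Lambda=0$. Suppose that $G^\top G\succeq\sigma^2I_r$ and $\|E\|_2^2\le N\sigma^2/2$ for some $\sigma>0$. If $Q$ projects onto the $r$ leading left singular vectors of $Y$, then*
$$
\|(I-Q)Y-E\|_{\rm col}\le\frac2\sigma\,\|G^\top E\|_{\rm col}\Big(1+\max_i\|\Lambda_i\|_2+\frac2\sigma\|E\|_{\rm col}\Big).
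$$

**Proof of Theorem 1.** Put $\tilde f_t=f_t+\Lambda^\top\xi_t/N$, so that $x_t=\Lambda\tilde f_t+\tilde\xi_t$. Let $G$ and $E$ have rows $\tilde f_t^\top/\sqrt T$ and $\tilde\xi_t^\top/\sqrt T$. Then $X/\sqrt T=G\Lambda^\top+E$ and $E\Lambda=0$. All coordinates of $\tilde f_t$ and $\tilde\xi_t$ are regular, so Lemma A.1 applies to them.

Since $\mathbb E\tilde f_t\tilde f_t^\top\succeq\mathbb Ef_tf_t^\top$, there is a constant $\sigma>0$ such that $G^\top G\succeq\sigma^2I_r$ with probability tending to one. Further, $\|E\|_{\rm col}^2=O_P(1+\delta_0)=O_P(1)$, and
$$
\|E\|_2^2\le\|\Gamma(0)\|_2+\|E^\top E-\operatorname{Var}(\tilde\xi_t)\|_F=O_P(1+N/\sqrt T)=o_P(N).
$$
Finally, by (A.1), the entries of $\mathbb E\tilde\xi_t\tilde f_t^\top=(I-P)\Gamma(0)\Lambda/N$ are uniformly $O(\|\Gamma(0)\|_\infty/N)$. Hence $\|G^\top E\|_{\rm col}=O_P(\delta_0+\|\Gamma(0)\|_\infty/N)$, and Lemma A.2 gives the assertion. ∎

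For the second step we need a lower bound for the Gram matrix of the true VAR and a deterministic bound for the lasso.

**Lemma A.3.** *Let $Z$ have rows $z_t^\top/\sqrt n$, $p<t\le T$, and let $\delta_0\le1$. With probability tending to one,*
$$
\|\theta\|_2^2\lesssim\|Z\theta\|_2^2+\delta_0^2\|Z\|_{\rm col}^2\|\theta\|_1^2\qquad\text{for all }\theta\in\mathbb R^{Np}.
$$

**Lemma A.4.** *Let $\sum_i|\beta_i|^q\le k$, $\lambda>0$ and $L\ge1$. Suppose that a vector $y$ and a matrix $W$ satisfy:*

*(a) $\|\beta\|_2\le L$ and $\|y\|_2\le L$;*

*(b) $\|\theta\|_2^2\le L\{\|W\theta\|_2^2+(\lambda^2+\lambda/b)\|\theta\|_1^2\}$ for all $\theta$;*

*(c) either $b\lambda\ge1$, or $y-W\beta=\varepsilon+w$ with $\|W^\top\varepsilon\|_\infty\le\lambda/4$ and $\|w\|_2\le Lb\lambda$.*

*Then every minimizer $\hat\beta$ of $\|y-W\theta\|_2^2+\lambda\|\theta\|_1$ satisfies*
$$
\lambda\|\hat\beta-\beta\|_1+\|\hat\beta-\beta\|_2^2\le C_L\,k\lambda^{2-q},
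$$
*where $C_L$ depends only on $L$ and is nondecreasing in $L$.*

**Proof of Theorem 2.** Write $\beta=\beta^{(j)}$. Let $\hat y$ and $\hat Z$ have rows $\hat\xi_{j,t}/\sqrt n$ and $\hat z_t^\top/\sqrt n$ for $p<t\le T$, and define $\tilde y,\tilde Z$ in the same way from $\tilde\xi_t$. We check the conditions of Lemma A.4 for $y=\hat y$ and $W=\hat Z$.

*Condition (a).* We have $\|\beta\|_2\le M$ and $n\|\hat y\|_2^2\le\|(I-Q)Xe_j\|_2^2\le\|Xe_j\|_2^2=O_P(T)$.

If $\delta>1$, conditions (b) and (c) hold trivially for all $\lambda\ge\delta$, since $\|\theta\|_2\le\|\theta\|_1$ and $b\ge1$. So assume $\delta\le1$. Theorem 1 then gives
$$
\|\hat y-\tilde y\|_2+\|\hat Z-\tilde Z\|_{\rm col}=O_P(\delta). \tag{A.2}
$$

*Condition (b).* We have $\|P\xi_t\|_\infty\lesssim\|\Lambda^\top\xi_t\|_2/N$ and $\mathbb E\|\Lambda^\top\xi_t\|_2^2\lesssim N$, so $\|\tilde Z-Z\|_{\rm col}^2=O_P(1/N)$. Also $\|Z\|_{\rm col}=O_P(1)$ by Lemma A.1. Inserting $\|Z\theta\|_2\le\|\hat Z\theta\|_2+\|\hat Z-Z\|_{\rm col}\|\theta\|_1$ into Lemma A.3 and using (A.2), we obtain, uniformly in $\theta$,
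$$
\|\theta\|_2^2\lesssim\|\hat Z\theta\|_2^2+O_P(\delta^2+1/N)\,\|\theta\|_1^2 .
$$
Since $1/N\le\delta/(\alpha b)$, this is (b) for all $\lambda\ge\delta$.

*Condition (c).* Put $\varepsilon=\tilde y-\tilde Z\beta$ and $w=(\hat y-\tilde y)-(\hat Z-\tilde Z)\beta$. By (A.2) and $1+\|\beta\|_1\lesssim b$, we have $\|w\|_2=O_P(b\delta)$.

Let $\phi_0=e_j$ and $\phi_l=-(A^{(l)})^\top e_j$ for $1\le l\le p$. The entries of $\sqrt n\,\varepsilon$ form the regular process
$$
\tilde v_t=\sum_{l=0}^p\phi_l^\top\tilde\xi_{t-l}=v_{j,t}-\sum_{l=0}^p\xi_{t-l}^\top P\phi_l .
$$
As $v_t$ is centered and independent of the past, for $1\le h\le p$,
$$
\mathbb E\,\tilde\xi_{t-h}\tilde v_t=-(I-P)\sum_{l=0}^p\Gamma(l-h)P\phi_l .
$$
By (A.1), this vector has $\ell_\infty$-norm $\lesssim(\kappa/N)\sum_l\|\phi_l\|_1\lesssim b\kappa/N$. Lemma A.1 now gives $\|\tilde Z^\top\varepsilon\|_\infty=O_P(\delta)$ and $\|\varepsilon\|_2=O_P(1)$. By the Cauchy–Schwarz inequality and (A.2),
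$$
\|\hat Z^\top\varepsilon\|_\infty\le\|\tilde Z^\top\varepsilon\|_\infty+\|\hat Z-\tilde Z\|_{\rm col}\|\varepsilon\|_2=O_P(\delta).
$$

None of these $O_P$-terms depends on $\lambda$. Hence there is $L=O_P(1)$, $L\ge1$, such that, with probability tending to one, (a)–(c) hold for all $\lambda\ge4L\delta$. Take $K=\max(4L,C_L)$. ∎

**Proof of (6).** Use the notation above with $j=2$, so that $\beta=N^{-1/2}e_1$. Since $(I-P)A=0$ and $Pe_1=0$, we have $\tilde\xi_t=(I-P)v_t$ and $\tilde\xi_{1,t}=v_{1,t}$. Thus $\tilde\xi_{1,t-1}$ has variance one and is uncorrelated with $\tilde\xi_t$ and with the other coordinates of $\tilde\xi_{t-1}$. As $\|\Gamma(0)\|_\infty/N\lesssim\delta_0$, Lemma A.1, Theorem 1 and the Cauchy–Schwarz inequality yield
$$
\eta:=|\hat y^\top\hat Ze_1|+\|\hat Z^\top\hat Ze_1-e_1\|_\infty=O_P(\delta_0)=o_P(N^{-1/2}).
$$
Suppose that some minimizer satisfies $\|\hat\beta-\beta\|_2<1/(2\sqrt N)$. Then $\hat\beta_1>1/(2\sqrt N)$ and $\|\hat\beta\|_1\le2$. The first-order condition in the first coordinate gives
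$$
0\le\lambda/2=e_1^\top\hat Z^\top(\hat y-\hat Z\hat\beta)\le2\eta-\hat\beta_1 .
$$
This forces $\eta>1/(4\sqrt N)$, an event whose probability tends to zero. ∎

## Supplementary Material

**Proof of Lemma A.1.** We use the following case of Theorem 2 in Wu and Wu (2016). Let $Y_t=H(\omega_t,\omega_{t-1},\dots)$ be centered, and let $Y_t^*$ be obtained by replacing $\omega_0$ with an independent copy. If $\nu>2$ and $\sup_{m\ge0}(m+1)\sum_{t\ge m}\|Y_t-Y_t^*\|_{L^\nu}\le B$, then for all $n\ge1$ and $x>0$,
$$
\mathbb P\Big(\Big|\sum_{t=1}^nY_t\Big|\ge x\Big)\le\frac{Cn}{x^\nu}+C\exp\Big(-\frac{x^2}{Cn}\Big),
$$
where $C$ depends only on $\nu$ and $B$.

A regular process has the form $\sum_{l\ge0}c_l^\top\omega_{t-l}$ with $\|c_l\|_2\lesssim\rho^l$. It is therefore bounded in $L^\zeta$, and replacing $\omega_0$ changes its value at time $t$ by $O(\rho^t)$ in $L^\zeta$. By Hölder's inequality, the quoted bound applies to $Y_t=a_ta_t'-\mathbb Ea_ta_t'$ with $\nu=\zeta/2$ and $B\lesssim1$. Integrating the tail gives $\mathbb ES^2\lesssim1/T$. A union bound over $O(N)$ pairs gives $\mathbb P(\max|S|\ge s\delta_0)\lesssim s^{-\zeta/2}+N^{1-cs^2}$ for a constant $c>0$, which is small for large $s$. ∎

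**Proof of Lemma A.2.** Put $R=I-Q$ and $\mu=\|G^\top E\|_{\rm col}$. Because $E\Lambda=0$, there are no cross terms in
$$
S:=YY^\top=NGG^\top+EE^\top .
$$
By Weyl's inequalities, the $r$ largest eigenvalues of $S$ are at least $N\sigma^2$ and the others are at most $N\sigma^2/2$. In particular, $\|RS\|_2\le N\sigma^2/2$. Since $RS=RSR$,
$$
N(RG)(G^\top G)=RS\,(RG)-REE^\top G .
$$
Taking norms and using $\|E^\top G\|_2\le\sqrt N\mu$, we get $N\sigma^2\|RG\|_2\le\frac12N\sigma^2\|RG\|_2+N\sigma\mu$. Hence $\|RG\|_2\le2\mu/\sigma$.

For $a$ in the range of $Q$ we have $N\|G^\top a\|_2^2=a^\top Sa-\|E^\top a\|_2^2\ge\frac12N\sigma^2\|a\|_2^2$. Apply this to the columns of $QE$ and use $G^\top QE=G^\top E-(RG)^\top E$. This gives
$$
\|QE\|_{\rm col}\le\frac2\sigma\Big(\mu+\frac{2\mu}\sigma\|E\|_{\rm col}\Big).
$$
The assertion follows from $RY-E=RG\Lambda^\top-QE$. ∎

**Proof of Lemma A.3.** First fix a unit vector $\theta$. Write
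$$
\theta^\top z_t=\theta^\top\mathfrak A^mz_{t-m}+\eta_t,\qquad\eta_t=\sum_{l=0}^{m-1}\theta^\top\mathfrak A^lJv_{t-1-l}.
$$
The variable $\eta_t$ is centered, independent of $(z_s)_{s\le t-m}$, and satisfies $\mathbb E\eta_t^4\lesssim1$. For a large constant $m$, also $\mathbb E\eta_t^2\ge\alpha-O(\rho^{2m})\ge\alpha/2$.

For every real $a$ we then have $\mathbb E(a+\eta_t)^2\ge a^2+\alpha/2$ and $\mathbb E(a+\eta_t)^4\lesssim a^4+1$. By the Paley–Zygmund inequality, $\mathbb P((a+\eta_t)^2\ge\alpha/4)$ is bounded below by a positive constant, uniformly in $a$ and $\theta$. Thus $\mathbb Ee^{-(a+\eta_t)^2}\le e^{-3mc}$ for a constant $c>0$. Keeping every $m$th time point and conditioning successively, we obtain $\mathbb E\exp(-n\|Z\theta\|_2^2)\le e^{-3cn}$. Markov's inequality and homogeneity give, for every fixed $\theta$,
$$
\mathbb P\big(\|Z\theta\|_2^2<c\|\theta\|_2^2\big)\le e^{-2cn}.
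$$

Let $s=\lceil cn/\log(2Np)\rceil$, and let $\mathcal U$ be the set of averages of $s$ vectors from $\{\pm e_i\}$, with repetitions allowed. Then $|\mathcal U|\le(2Np)^s\le2Np\,e^{cn}$, and $\delta_0\le1$ implies $Np\le T^{\zeta/2}$. So, with probability tending to one, $\|ZU\|_2^2\ge c\|U\|_2^2$ for all $U\in\mathcal U$.

On this event take any $\theta$ with $\|\theta\|_1=1$. Let $U$ be the average of $s$ independent vectors, each equal to $\operatorname{sign}(\theta_i)e_i$ with probability $|\theta_i|$. Write $\mathbb E_U$ for expectation over $U$ alone. Since $\mathbb E_UU=\theta$,
$$
c\|\theta\|_2^2\le c\,\mathbb E_U\|U\|_2^2\le\mathbb E_U\|ZU\|_2^2\le\|Z\theta\|_2^2+\|Z\|_{\rm col}^2/s .
$$
As $1/s\lesssim\delta_0^2$, the assertion follows by homogeneity. ∎

**Proof of Lemma A.4.** Here $\lesssim$ hides constants which depend only on $L$. Put $\Delta=\hat\beta-\beta$ and $\tau=b\lambda$, so that $k\lambda^{2-q}=\tau^{2-q}$.

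Suppose first that $\tau\ge1$. Comparing the objective at $\hat\beta$ and at $0$ gives $\|W\hat\beta\|_2\le2L$ and $\lambda\|\hat\beta\|_1\le L^2$. Since $\lambda/b\le\lambda^2$, condition (b) yields $\|\hat\beta\|_2\lesssim1$. By (1), $\lambda\|\beta\|_1\lesssim\tau$. Hence $\lambda\|\Delta\|_1+\|\Delta\|_2^2\lesssim\tau\le\tau^{2-q}$.

Now let $\tau<1$. Set $\psi_i=\min(|\beta_i|,|\Delta_i|)$ and note that $|\beta_i|-|\hat\beta_i|\le2\psi_i-|\Delta_i|$. Comparing the objective at $\hat\beta$ and at $\beta$, and using (c),
$$
\begin{aligned}
\|W\Delta\|_2^2&\le2(\varepsilon+w)^\top W\Delta+2\lambda\|\psi\|_1-\lambda\|\Delta\|_1\\
&\le2\|w\|_2^2+\tfrac12\|W\Delta\|_2^2+2\lambda\|\psi\|_1-\tfrac\lambda2\|\Delta\|_1 .
\end{aligned}
$$
Together with (1), this gives
$$
V:=\|W\Delta\|_2^2+\lambda\|\Delta\|_1\le4\|w\|_2^2+4\lambda\|\psi\|_1\lesssim\tau^2+\tau\|\psi\|_2^{2\gamma}.
$$
We use this bound twice. First, $\|\psi\|_2\le\|\beta\|_2\le L$ gives $V\lesssim\tau$, so (b) yields
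$$
\|\Delta\|_2^2\lesssim V+(1+1/\tau)V^2\lesssim V.
$$
Second, $\|\psi\|_2\le\|\Delta\|_2$ now gives $V\lesssim\tau^2+\tau V^\gamma$. Since $1/(1-\gamma)=2-q$, we conclude that $V\lesssim\tau^2+\tau^{2-q}\le2\tau^{2-q}$. This bounds both $\lambda\|\Delta\|_1$ and $\|\Delta\|_2^2$. ∎
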